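# A Short Proof of the Bellman Theorem for Infinite-horizon Risk-sensitive Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a finite discounted Markov decision process (MDP) with exponential utility, the optimal value function is the only solution of the Bellman equations that has the correct limit as the risk parameter tends to zero. Zhang, Sinha, Hemmati and Schaefer prove this for both signs of the risk parameter and base three algorithms on it. We obtain the whole theorem from one inequality between two random variables. The proof needs no upper and lower approximating sequences, no fixed-point theorem and no case distinction. It also gives uniqueness without continuity or boundedness. The same comparison yields their guarantees for value iteration and linear programming (LP). Their bound for policy iteration fails as stated, and we prove a corrected version.

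## 1 Introduction

A risk-sensitive MDP (RMDP) ranks policies by the expected value of a nonlinear function of the total cost. When that function is exponential with parameter $\gamma$ and costs are discounted by $\beta$, the problem that remains after one period has parameter $\gamma\beta$. The Bellman equations therefore link different risk parameters, and a boundary condition at $\gamma=0$ is needed to single out their relevant solution.

Howard and Matheson [7] introduced the exponential criterion for MDPs. Jaquette [8] and Chung and Sobel [4] developed the discounted case, in which optimal policies may be nonstationary. Di Masi and Stettner [5] characterized the optimal value by the Bellman equations for $\gamma>0$. Bäuerle and Rieder [2] obtained a fixed-point characterization for general utilities by a sandwich argument. Hau et al. [6] gave explicit error bounds for risk-averse value iteration with a risk-neutral terminal value, and Kumar et al. [9] used finite-horizon truncation for constrained problems.

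Our subject is Theorem 1 of Zhang et al. [10], which adapts the result of [5] to finite models and both signs of $\gamma$. We regard it as the main theorem of that paper, since the algorithms there are built on it. Its proof uses four lemmas and constructs a solution as the common limit of two monotone sequences. It then checks separately that the optimal value solves the equations, and proves uniqueness in four cases.

The shortest related proof we know is that of Bäuerle, Pitera and Stettner [1, Theorem 3.1]. They write an upper and a lower sequence as finite-horizon values and squeeze the optimal value between them. This shows that the optimal value solves the Bellman equations. Uniqueness is not part of their statement and requires a further step.

We use the same two standard ingredients as [1], namely backward induction and the bound on the discounted tail. The simplification is to leave the terminal function arbitrary and to compare the finite- and infinite-horizon objectives *before* taking expectations or minimizing. Existence, optimality and uniqueness then become instances of one estimate. This follows the pattern of the textbook proof that risk-neutral value iteration converges from any starting point [3, Section 1.2]. The difference that we estimate also appears in [10, Appendix A.5.5]. There it is treated after existence has been proved, for functions lying between two prescribed barriers.

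**Contributions:**

- We give a self-contained proof of [10, Theorem 1] from a single estimate, with uniqueness among all real-valued functions (Section 2).
- We derive the value iteration and LP guarantees [10, Theorems 2–4] in a few lines each (Sections 3 and 4).
- We show that the policy iteration guarantees [10, Theorems 5–7] do not hold in their stated generality, and we prove corrected ones (Section 5).

## 2 Infinite-horizon RMDPs

This section sets up the model and contains the entire proof of the main theorem.

### 2.1 Problem Definition

The state space $\mathcal S$ and action space $\mathcal A$ are finite. Action $a$ in state $x$ costs $c(x,a)\ge0$ and leads to state $y$ with probability $P^a(x,y)$. The discount factor is $\beta\in(0,1)$, and the risk parameter $\gamma$ lies in $\Gamma=[-d_{\max},d_{\max}]\setminus\{0\}$. A decision rule is a map $\pi:\mathcal S\to\mathcal A$, and a policy is a sequence $\boldsymbol\pi=(\pi_0,\pi_1,\dots)$ of decision rules. We write $\mathbb E_x^{\boldsymbol\pi}$ for expectation over the states $x_0=x,x_1,x_2,\dots$ generated by $\boldsymbol\pi$.

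Put $\|c\|=\max_{x,a}c(x,a)$ and $M=\|c\|/(1-\beta)$. The cost of the first $n$ periods and the total cost are

$$C_n=\sum_{i=0}^{n-1}\beta^ic(x_i,\pi_i(x_i)),\qquad C=\lim_{n\to\infty}C_n .$$

On every trajectory,

$$0\le C_n\le(1-\beta^n)M,\qquad 0\le C-C_n\le\beta^nM. \tag{1}$$

The value of a policy and the optimal value are

$$v^{\boldsymbol\pi}(x;\gamma)=\mathbb E_x^{\boldsymbol\pi}\big[\operatorname{sgn}(\gamma)e^{\gamma C}\big],\qquad v^*(x;\gamma)=\inf_{\boldsymbol\pi}v^{\boldsymbol\pi}(x;\gamma). \tag{2}$$

### 2.2 Bellman Equations

For any function $f:\mathcal S\times\Gamma\to\mathbb R$, define

$$T_\pi f(x,\gamma)=e^{\gamma c(x,\pi(x))}\sum_{y\in\mathcal S}P^{\pi(x)}(x,y)f(y,\gamma\beta),\qquad Tf(x,\gamma)=\min_\pi T_\pi f(x,\gamma).$$

These operators preserve order because their coefficients are nonnegative. For fixed $\gamma$, a single rule attains the minimum at all states, since its actions can be chosen state by state. We call such a rule *greedy for $f$ at $\gamma$*.

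**Theorem 1.** *There is exactly one bounded continuous function $w$ on $\mathcal S\times\Gamma$ that satisfies the Bellman equations $w=Tw$ and the boundary condition*

$$\lim_{\gamma\to0}\ \max_{x\in\mathcal S}|w(x,\gamma)-\operatorname{sgn}(\gamma)|=0. \tag{3}$$

*This function is $v^*$. Moreover, $T^nf\to v^*$ uniformly for every real-valued function $f$ satisfying (3).*

*Proof.* We first check that, for any $f$ and any $n\ge0$,

$$T^nf(x,\gamma)=\min_{\boldsymbol\pi}\mathbb E_x^{\boldsymbol\pi}\big[e^{\gamma C_n}f(x_n,\gamma\beta^n)\big]. \tag{4}$$

By the Markov property, the expectation equals $T_{\pi_0}\cdots T_{\pi_{n-1}}f(x,\gamma)$. This is at least $T^nf(x,\gamma)$, because each $T_{\pi_i}$ preserves order and dominates $T$. Equality holds if, for each $i<n$, the rule $\pi_i$ is greedy for $T^{n-1-i}f$ at $\gamma\beta^i$.

The random variables in (4) and (2) differ by

$$e^{\gamma C_n}\Big[f(x_n,\gamma\beta^n)-\operatorname{sgn}(\gamma)e^{\gamma(C-C_n)}\Big].$$

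By (1) and $|e^t-1|\le e^{|t|}-1$, this difference is at most the right-hand side of (5) in absolute value, for every trajectory and every policy. Such a uniform bound survives taking expectations and infima, so

$$\big|T^nf(x,\gamma)-v^*(x;\gamma)\big|\le e^{|\gamma|M}\Big(\max_{y\in\mathcal S}\big|f(y,\gamma\beta^n)-\operatorname{sgn}(\gamma)\big|+e^{|\gamma|\beta^nM}-1\Big). \tag{5}$$

If $f$ satisfies (3), the right-hand side tends to zero uniformly as $n\to\infty$, because $|\gamma|\le d_{\max}$. Hence $T^nf\to v^*$ uniformly. If also $f=Tf$, then $f=T^nf$ for all $n$, and so $f=v^*$.

It remains to see that $v^*$ is a solution. Take $f(x,\gamma)=\operatorname{sgn}(\gamma)$, which is continuous since $0\notin\Gamma$. With $n=0$, inequality (5) shows that $v^*$ is bounded and satisfies (3). The operator $T$ involves only finite sums and finite minima, so it preserves continuity and commutes with pointwise limits. Therefore the uniform limit $v^*=\lim_nT^nf$ is continuous, and $Tv^*=\lim_nT^{n+1}f=v^*$. □

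**Remark 1.** The proof does not assume that an optimal policy exists, but it produces one. Fix $\gamma$ and let $\pi_i$ be greedy for $v^*$ at $\gamma\beta^i$, for every $i$. This policy attains the minimum in (4) with $f=v^*$ for all $n$ at once. So $|v^*-v^{\boldsymbol\pi}|$ is bounded by the right-hand side of (5), which tends to zero.

**Remark 2.** In the coordinates $\gamma^{-1}\ln|f|$ used in [1], the Bellman operator is a $\beta$-contraction on bounded functions. Banach's theorem alone does not give Theorem 1, however. The fixed point must still be identified with $v^*$. In addition, (3) admits functions such as $\operatorname{sgn}(\gamma)(1+\sqrt{|\gamma|})$ that are unbounded in those coordinates.

## 3 Value Iteration for RMDPs

The value iteration method of [10] starts from $v^0(x;\gamma)=\operatorname{sgn}(\gamma)e^{\gamma M}$ and computes $v^n=T^nv^0$. From now on, fix $\gamma\in\Gamma$ and write $\gamma^+=\max\{\gamma,0\}$.

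Call a policy *$n$-greedy* if, for each $i<n$, its rule $\pi_i$ is greedy for $v^{n-1-i}$ at $\gamma\beta^i$. Its later rules are arbitrary. The indices printed in the last step of [10, Algorithm 1] differ from these. We use the backward-induction indices, which are the ones that the proof of [10, Theorem 3] requires.

### 3.1 Stopping Condition

Define

$$\delta_n=e^{\gamma^+(1-\beta^n)M}\big|e^{\gamma\beta^nM}-1\big|,\qquad \Delta_n=e^{\gamma^+M}\big|e^{\gamma\beta^nM}-1\big|.$$

Then $\delta_n\le\Delta_n$, and $\Delta_n$ decreases to zero. For $\epsilon>0$, let $N_\epsilon$ be the least $n\ge0$ with $\Delta_n\le\epsilon$. Thus $N_\epsilon=0$ if $\epsilon\ge\Delta_0$, and otherwise

$$N_\epsilon=\left\lceil\log_\beta\frac{\ln\big(1+\operatorname{sgn}(\gamma)\,\epsilon\,e^{-\gamma^+M}\big)}{\gamma M}\right\rceil .$$

This is the iteration count of [10, equations (8) and (9)].

### 3.2 Convergence Analysis

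**Theorem 2.** *For every $n\ge0$, every $n$-greedy policy $\boldsymbol\pi$ and every $x\in\mathcal S$,*

$$v^*(x;\gamma)\le v^{\boldsymbol\pi}(x;\gamma)\le v^n(x;\gamma)\le v^*(x;\gamma)+\delta_n .$$

*In particular, for $n=N_\epsilon$, both $v^n(x;\gamma)$ and $v^{\boldsymbol\pi}(x;\gamma)$ are within $\epsilon$ of $v^*(x;\gamma)$.*

*Proof.* The function $U(z)=\operatorname{sgn}(\gamma)e^{\gamma z}$ is increasing. By (4), $v^n(x;\gamma)$ is the minimal expectation of $U(C_n+\beta^nM)$, and every $n$-greedy policy attains it. By (1), on every trajectory,

$$U(C)\le U(C_n+\beta^nM)=U(C_n)+e^{\gamma C_n}\big|e^{\gamma\beta^nM}-1\big|\le U(C)+\delta_n .$$

Taking expectations in the first inequality under an $n$-greedy policy gives $v^{\boldsymbol\pi}\le v^n$. Taking expectations and infima in the second gives $v^n\le v^*+\delta_n$. Finally, $v^*\le v^{\boldsymbol\pi}$ by definition. □

## 4 LP for RMDPs

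Fix $N\ge0$. The LP of [10] has variables $h^n(x;\gamma\beta^i)$ for $x\in\mathcal S$ and $n,i\ge0$ with $n+i\le N$:

$$\begin{aligned}
\max\quad&\sum_{x\in\mathcal S}h^N(x;\gamma)\\
\text{s.t.}\quad&h^0(x;\gamma\beta^i)=v^0(x;\gamma\beta^i),\\
&h^n(x;\gamma\beta^i)\le e^{\gamma\beta^ic(x,a)}\sum_{y\in\mathcal S}P^a(x,y)h^{n-1}(y;\gamma\beta^{i+1}),\qquad a\in\mathcal A,\ n\ge1 .
\end{aligned}$$

**Theorem 3.** *The choice $h^n=v^n$ is optimal, and every optimal solution has $h^N(\cdot\,;\gamma)=v^N(\cdot\,;\gamma)$. For $N=N_\epsilon$, this vector is within $\epsilon$ of $v^*(\cdot\,;\gamma)$ at every state.*

*Proof.* The constraints say that $h^0=v^0$ and $h^n\le Th^{n-1}$. So $h^n=v^n$ is feasible, and by induction every feasible solution has $h^n\le v^n$. The objective is therefore maximal exactly when $h^N(x;\gamma)=v^N(x;\gamma)$ for all $x$. The last assertion follows from Theorem 2. □

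## 5 Policy Iteration for RMDPs

We refer to the parameter $\gamma\beta^i$ as *level $i$*. For a policy $d$, let $T_d$ act at level $i$ through the period-$i$ rule of $d$. Algorithm 2 of [10] starts from $u^0=v^0$ and an arbitrary policy $d_0$. Iteration $k\ge1$ has two steps.

1. **Evaluation.** Set $u^k=v^0$ at levels above $k$. Compute $u^k=T_{d_{k-1}}u^k$ successively at levels $k,k-1,\dots,0$.
2. **Improvement.** At levels up to $k$, choose $d_k$ greedy for $u^k$, keeping the action of $d_{k-1}$ whenever it is a minimizer. At higher levels, set $d_k=d_0$.

### 5.1 Stopping Condition

Theorem 4 below gives two stopping rules. The policy $d_N$ is $\epsilon$-optimal once $N\ge\max\{1,2N_\epsilon-2\}$. The vector $u^N(\cdot\,;\gamma)$ is within $\epsilon$ of $v^*(\cdot\,;\gamma)$ once $N\ge\max\{2,2N_\epsilon-1\}$.

For $\gamma>0$, the count prescribed in [10] is $\max\{0,2N_\epsilon-2\}$. We thus recover [10, Theorem 7] whenever $\gamma>0$ and that count is positive.

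### 5.2 Convergence Analysis

No new error estimate is needed, because policy iteration can be compared directly with value iteration.

**Theorem 4.** *Let $k\ge1$ and $m=\lfloor k/2\rfloor+1$. For every $x\in\mathcal S$,*

$$v^*(x;\gamma)\le v^{d_k}(x;\gamma)\le u^{k+1}(x;\gamma)\le v^m(x;\gamma)\le v^*(x;\gamma)+\delta_m .$$

*Proof.* Let $\ell\ge1$. Unrolling the evaluation step shows that $u^\ell$ at level $i$ is the value of following $d_{\ell-1}$ from period $i$ on, with every cost after period $\ell$ raised to $\|c\|$. Hence $u^\ell\le v^0$ at all levels, and $v^{d_{\ell-1}}\le u^\ell$ at level $0$.

At every level $i\le\ell$, we claim that

$$u^{\ell+1}=T_{d_\ell}u^{\ell+1}\le T_{d_\ell}u^\ell=Tu^\ell\le T_{d_{\ell-1}}u^\ell=u^\ell. \tag{6}$$

Only the first inequality needs justification. It follows from $u^{\ell+1}\le u^\ell$ at level $i+1$. This holds at level $\ell+1$, where $u^\ell=v^0$, and (6) then carries it down one level at a time.

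For $i=0,\dots,m-1$ we have $k-i\ge\max\{i,1\}$, so (6) gives $u^{k+1-i}\le Tu^{k-i}$ at level $i$. Chaining these inequalities yields, at level $0$,

$$u^{k+1}\le T^mu^{k+1-m}\le T^mv^0=v^m .$$

Theorem 2 completes the proof. □

With the same $m$, Theorem 5 of [10] asserts that

$$|u^k(x;\gamma)-v^*(x;\gamma)|\le e^{\gamma(1-\beta^m)M}\big|e^{\gamma\beta^mM}-1\big|. \tag{7}$$

Theorem 4 replaces $u^k$ by $u^{k+1}$, and $\gamma$ by $\gamma^+$ in the first factor. The following example, verified in Appendix A, shows that both changes are needed.

**Proposition 1.** *For each $r\ge1$ there are an RMDP with $\|c\|=1$, a state $s_0$ and an initial policy $d_0$ such that, for every $\gamma\ne0$, each of $u^{2r-1}$, $u^{2r}$ and $v^{d_0}$ exceeds $v^*$ at $(s_0;\gamma)$ by exactly $|e^{\gamma\beta^rM}-1|$.*

**Remark 3.** For $\gamma<0$, this error equals $\delta_r$. So the error bound for $u^{k+1}$ in Theorem 4 is attained, and (7) fails for every $k\ge1$. Also, for $\gamma<0$ and $\epsilon=1/2$, the rule in [10, equation (21)] prescribes no iterations, while the error of $d_0$ tends to $1$ as $\gamma\to-\infty$. This contradicts [10, Theorem 7].

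For $\gamma>0$ and $k=2r$, the ratio of the right-hand side of (7) to the true error tends to $\beta<1$ as $\gamma\downarrow0$. So (7) fails for small $\gamma$. The same limit holds with $\Delta_{r+1}$ as numerator. Since [10] prescribes $2r$ iterations for $\epsilon=\Delta_{r+1}$, this contradicts [10, Theorem 6].

The qualitative conclusions of [10] are unaffected. By Theorem 4, policy iteration converges in value and reaches accuracy $\epsilon$ in $O(\ln(1/\epsilon))$ iterations.

## 6 Conclusion

The iterate $T^nf$ and the optimal value $v^*$ are infima, over the same policies, of the expectations of two random variables. The boundary condition makes those variables uniformly close, and this one fact gives existence, uniqueness, continuity and optimality in the Bellman theorem. Choosing the worst-case tail as terminal function gives the stopping rule for value iteration. The guarantees for LP and policy iteration then follow by monotonicity.

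## A Proof for Section 5

*Proof of Proposition 1.* Take states $s_0,\dots,s_r,t_1,\dots,t_r$ and actions $a,b$, with deterministic transitions. For $i<r$, action $a$ moves $s_i$ to $s_{i+1}$, and action $b$ moves $s_i$ to $t_{i+1}$. For $1\le i<r$, both actions move $t_i$ to $t_{i+1}$. The states $s_r$ and $t_r$ are absorbing. Set

$$c(s_r,b)=c(t_r,a)=c(t_r,b)=1,$$

and let all other costs be zero. Let $d_0$ always choose $b$.

From $s_0$, always choosing $a$ costs nothing, so $v^*(s_0;\gamma)=\operatorname{sgn}(\gamma)$. A policy that begins with $b$ pays $0$ before period $r$ and $1$ from period $r$ on. Its value is $\operatorname{sgn}(\gamma)e^{\gamma\beta^rM}$, which proves the assertion about $d_0$.

We show by induction on $k$ that $d_k$ chooses $b$ in state $s_i$ in period $i$ whenever $0\le i\le r$ and $k+i<2r$. This is immediate if $k=0$ or $i>k$, which covers $i=r$. Otherwise $k\ge1$, $i\le k$ and $i<r$. By the induction hypothesis, $d_{k-1}$ chooses $b$ in $s_i$ in period $i$ and in $s_{i+1}$ in period $i+1$. If $i+1=r$, then $k-1<r$, so $d_{k-1}$ also chooses $b$ in all later periods.

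Consequently, under $d_{k-1}$, starting in period $i+1$ from $s_{i+1}$ or from $t_{i+1}$ produces the same sequence of costs. So $u^k$ takes equal values at these two states at level $i+1$. The two actions therefore tie in $s_i$ at level $i$, and $d_k$ keeps $b$. This completes the induction.

In particular, for $k\in\{2r-1,2r\}$ the policy $d_{k-1}$ begins with $b$ at $s_0$. Its costs after period $k$ already equal $\|c\|$, so $u^k(s_0;\gamma)=\operatorname{sgn}(\gamma)e^{\gamma\beta^rM}$, as required. □
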